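# APPROXIMATE INTEGRABILITY DETERMINES THE BEST IMPROVEMENT OF THE EMPIRICAL MEAN IN CONVEX MODELS WITH COMPARABLE DENSITIES, IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## Summary

A linear functional with values in a Hilbert space and uniformly bounded second moment is estimated, under quadratic loss, over a dominated convex class of distributions. Levit's bound limits the improvement on the empirical estimator by the degree to which the model is integrable. We prove a converse.

If the ratios of the densities in the class are bounded by $\kappa$, the optimized bound equals the best uniform improvement up to a factor depending on $\kappa$ alone, for every sample size and every dimension. The same holds for the second order term of the minimax risk. For a fixed bounded finite-dimensional integrand no condition on the densities is needed, and the factor is asymptotically at most $e/(e-1)$. In both cases the bound is asymptotically exact when, normalized by $n^2$, it varies slowly.

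As applications we find the order of improvement of the $d$-variate sample mean when the density is within a factor 2 of a given spherical one, and an exact constant for Weibull-type tails on the line.

## 1. Introduction

Levit (1990) showed that little can be gained over the empirical estimator of $\Psi(F)=\int\psi\,dF$ when the model nearly contains exponential families generated by $\psi$. He called such models approximately integrable. For scalar $\psi$ he derived a bound on the possible gain and matched its order, by truncation, in several classes defined by tail conditions. He did not pursue the optimization of the bound, or vector valued functionals.

This leaves the question whether approximate integrability is the *only* obstacle to improvement. If no subfamily forbids a given gain, is there an estimator that achieves it? Several of Levit's rates differ from $n^{-2}$ or $n^{-1}$ only by logarithms, so a useful answer must not lose logarithmic factors.

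Let $\Gamma_n/n^2$ be the largest amount by which the risk of the empirical estimator can be lowered at all $F$ simultaneously. Let $\Lambda_n/n^2$ be Levit's bound, optimized over priors and over subfamilies with any finite number of parameters. The quantity $\Lambda_n$ is the least ground state energy of a family of Schrödinger operators. It involves no estimators, and $n$ enters it only as a coupling constant. Always $\Gamma_n\le\Lambda_n$. For dominated convex classes with uniformly bounded second moments of $\psi$ we prove the following.

1. If all density ratios are at most $\kappa$, then $\Gamma_n\ge\Lambda_n/C(\kappa)$ for all $n$ and all Hilbert valued $\psi$ (Theorem 3.1). No smoothness, symmetry or entropy condition is imposed.
2. For fixed bounded finite-dimensional $\psi$ and a fixed class, with no condition on density ratios, $\Gamma_n\ge(1-1/e-o(1))\Lambda_n$ (Theorems 3.2 and 3.3).
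3. In either case, $\Gamma_n\sim\Lambda_n$ if $\Lambda_n$ is slowly varying (Theorem 3.3).

For a normal mean in a fixed bounded region, the second order term is asymptotically a Dirichlet eigenvalue; see Levit (1980), Berkhin and Levit (1980) and Bickel (1981). The nonparametric second order results known to us concern particular classes, in which an estimator is constructed to match a bound; see Reiss (1981), Golubev and Levit (1996), and Dalalyan, Golubev and Tsybakov (2006).

For arbitrary convex classes, the minimax risk of a scalar linear functional is known within a constant factor. This is due to Ibragimov and Khas'minskii (1984), Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). A constant factor in the risk, however, erases the term studied here. Takatsu and Kuchibhotla (2024) and Young (2026) give recent refinements of lower bounds of the van Trees type.

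Linear estimators suffice in that first order theory. Here they can fall short by a factor of the order of the dimension (Proposition 4.1), so we argue on the side of the priors instead. We take an arbitrary prior and tilt the sampling distribution by a random parameter $c$. A suitable posterior mean of $F$, regarded as a function of $c$, is then a subfamily of the model, and its failure to be integrable is controlled by a martingale increment. The telescoping of these increments resembles arguments of Montanari (2008) and Eldan (2013).

The estimators come from the minimax theorem and are not explicit, and our constant $C(\kappa)$ is very large. Irregular functionals and other losses are not treated.

## 2. Definitions and a Preliminary Bound

Let $X_1,\dots,X_n$ be independent with a common distribution $F\in\mathcal F$ on $(\mathcal X,\mathcal A)$. Throughout, $\mathcal F$ is convex and dominated by a probability measure $\mu$. The measurable function $\psi$ takes values in a real separable Hilbert space $H$, and $\sup_F F|\psi|^2<\infty$. We write $Fh=\int h\,dF$ and $\operatorname{Var}_Fh=F|h-Fh|^2$. Note that $F\le wG$ implies $\operatorname{Var}_Fh\le w\operatorname{Var}_Gh$. Put

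$$\Psi(F)=F\psi,\qquad \sigma_F^2=\operatorname{Var}_F\psi,\qquad \sigma^2=\sup_F\sigma_F^2,\qquad R_n(T,F)=E_F|T-\Psi(F)|^2 .$$

The empirical estimator $\hat\Psi_n=n^{-1}\sum\psi(X_i)$ has risk $\sigma_F^2/n$. The letter $C$ without arguments denotes absolute constants.

To treat uniform improvement and minimaxity together, fix a bounded convex function $a:\mathcal F\to[0,\infty)$ which is Borel for the distance in variation.

**Definition 1.** The *gain* is

$$\Gamma_n=\sup_T\inf_{F\in\mathcal F}\big\{n(\sigma_F^2+a(F))-n^2R_n(T,F)\big\}.$$

For $a=0$, $\Gamma_n/n^2$ is the best uniform improvement on $\hat\Psi_n$. For $a(F)=\sigma^2-\sigma_F^2$, the minimax risk equals $\sigma^2/n-\Gamma_n/n^2$.

Let $H_0\subset H$ be a finite-dimensional subspace. A *smooth prior* on $H_0$ is a probability density $\lambda$ whose square root belongs to the Sobolev space $W^{1,2}$. Its information is $I(\lambda)=4\int|\nabla\sqrt\lambda|^2dc$.

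**Definition 2.** A *subfamily* consists of distributions $F_c\in\mathcal F$, $c\in H_0$, with densities $f_c(x)=f_0(x)e^{\ell(c,x)}$. Here $\ell$ is jointly measurable and continuously differentiable in $c$, and the score $v_c(x)=\nabla_c\ell(c,x)$ is bounded in $(c,x)$. The *defect* of the subfamily is

$$D(c)=\operatorname{Var}_{F_c}(\psi-v_c).$$

For real $N\ge1$ the *energy* of the model is

$$\Lambda_N=\inf\Big\{I(\lambda)+N\int\big(D(c)+a(F_c)\big)\lambda(c)\,dc\Big\},\tag{2.1}$$

where the infimum is over all $H_0$, all subfamilies and all smooth priors.

The defect vanishes on exponential families generated by $\psi$. For a given subfamily, the infimum over $\lambda$ is the bottom of the spectrum of $-4\Delta+N(D+a)$. The function $\Lambda_N$ is nonnegative, nondecreasing and concave, and $\Lambda_N\le N\Lambda_1$.

The space $H_0$ can be enlarged at arbitrarily small cost, by keeping the subfamily constant and the prior very flat in the new directions. Constant subfamilies give $\Lambda_N\le N(\sigma^2+\inf a)$, and $T=\hat\Psi_n$ gives $\Gamma_n\ge n\inf a$. Hence

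$$n\Lambda_N/N\le n\sigma^2+\Gamma_n .\tag{2.2}$$

Let $F$ be random with distribution $\pi$. Put $S_n(h)=\sum_{i\le n}(h(X_i)-Fh)$ and

$$J_n(\pi,h)=E\big|E[S_n(h)\mid X_1,\dots,X_n]\big|^2 .$$

For an estimator $T$ of finite Bayes risk, write $g=n(\hat\Psi_n-T)$. Then

$$E\{n\sigma_F^2-n^2R_n(T,F)\}=2E\langle g,S_n(\psi)\rangle-E|g|^2\le J_n(\pi,\psi),\tag{2.3}$$

with equality for the Bayes estimator.

The next result is a form of the multivariate van Trees inequality; see Gill and Levit (1995). For one-parameter exponential families it is inequality (3.5) of Levit (1990), after an integration by parts.

**Theorem 2.1.** $\Gamma_n\le\Lambda_n$.

*Proof.* Take a subfamily and let $c$ have density $\lambda$. For almost every sample, the function $\lambda(c)\prod f_c(X_i)$ belongs to $W^{1,1}(H_0)$, so its gradient integrates to zero. Thus $\nabla\log\lambda(c)+\sum v_c(X_i)$ has conditional mean zero given the sample. Subtracting it from $S_n(\psi)$ and using $F_cv_c=0$, we get

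$$J_n\le E|S_n(\psi-v_c)-\nabla\log\lambda(c)|^2=n\int D\lambda\,dc+I(\lambda).$$

Now apply (2.3). ∎

**Lemma 2.1.** $\Gamma_n=\inf_\pi\{J_n(\pi,\psi)+n\pi(a)\}$, where $\pi$ ranges over finitely supported priors and $\pi(a)=\int a\,d\pi$.

*Proof.* It suffices to consider estimators with values in the ball of radius $\sup|\Psi|$. They form a weakly compact convex subset of $L^2(\mu^n;H)$. Each $R_n(\cdot,F)$ is convex, and lower semicontinuous in norm by Fatou's lemma. It is therefore weakly lower semicontinuous.

By the minimax theorem of Fan (1953), a supremum and an infimum may be interchanged for a function which is concave and upper semicontinuous on a compact convex set in the first variable, and convex in the second. Interchange $\sup_T$ and $\inf_\pi$, and use (2.3). ∎

## 3. Convex Models: Converse Bounds

**Assumption CD** (comparable densities). There is $\kappa<\infty$ such that $F\le\kappa G$ for all $F,G\in\mathcal F$.

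**Theorem 3.1.** Under Assumption CD, for every $n\ge1$,

$$\Lambda_n/C(\kappa)\le\Gamma_n\le\Lambda_n ,$$

where $C(\kappa)$ depends only on $\kappa$.

To dispense with Assumption CD we need an auxiliary object, which is not required to lie in the model.

**Definition 3.** A *tilt of size* $r$ is a pair $(u,\rho)$. Here $\rho$ is a smooth prior on some $H_0$. The function $u:H_0\times\mathcal X\to[-r,r]$ is jointly measurable and continuously differentiable in $c$, with bounded gradient $\varphi_c(x)=\nabla_cu(c,x)$. The *error* of the tilt is

$$\delta=\sup_{F\in\mathcal F}\int\operatorname{Var}_F(\psi-\varphi_c)\,\rho(c)\,dc .$$

Put $B_n=\sigma^2+\inf\{I(\rho)+n\delta\}$, where the infimum is over tilts of size 1.

*Dilation by* $R>0$ replaces $u(c,x)$ by $Ru(c/R,x)$, and $\rho$ by the density of $Rc$. It multiplies the size by $R$, divides $I(\rho)$ by $R^2$, and leaves $\delta$ unchanged.

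**Theorem 3.2.** For every $\varepsilon>0$ there is $C(\varepsilon)$, depending only on $\varepsilon$, such that for all $n,N\ge1$

$$\Gamma_n\ge(1-\varepsilon)(1-e^{-n/N})\Lambda_N-C(\varepsilon)B_n .$$

If $\Lambda_1=0$, then all $\Lambda_n$ and $\Gamma_n$ vanish. The next theorem excludes only this case.

**Theorem 3.3.** Let $\mathcal F,\psi,a$ be fixed, with $\Lambda_1>0$, and let $n\to\infty$.

a) Suppose either that $\psi$ is bounded and $\dim H<\infty$, or that $B_n=o(\Lambda_n)$. Then $\liminf\Gamma_n/\Lambda_n\ge1-1/e$. If moreover $\Lambda_N/N$ is slowly varying, then $\Gamma_n/\Lambda_n\to1$.

b) Suppose that one of the two hypotheses of a), or Assumption CD, holds. If $\Lambda_N$ is slowly varying, then $\Gamma_n/\Lambda_n\to1$.

All three proofs rest on the following construction. Fix a prior with weights $\pi_j$ at finitely many $F_j\in\mathcal F$, with densities $f_j$. Fix also a tilt of size $r$, and put

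$$w=e^{2r},\qquad Z_j(c)=F_je^{-u(c,\cdot)},\qquad dF_j^c=Z_j(c)^{-1}e^{-u(c,\cdot)}dF_j .$$

Draw $F$ from $\pi$ and $c$ from $\rho$ independently. Given these, draw $Y_1,Y_2,\dots$ independently from $F^c$. Define

$$M_k=E[F^c\varphi_c\mid c,Y_1,\dots,Y_k],\qquad \zeta_k=\sum_{i\le k}\varphi_c(Y_i)-kM_k,\qquad q_k=E|\zeta_k|^2 .$$

The conditional mean of $\varphi_c(Y_{k+1})$ given $c,Y_1,\dots,Y_k$ is $M_k$. Hence $\zeta_k$ is a martingale, with $\zeta_0=0$.

**Lemma 3.1.** For all $k\ge0$ and $N\ge1$,

$$\Lambda_N\le I(\rho)+q_k+wN\Big\{\pi(a)+\big(\sqrt{q_{k+1}-q_k}+\sqrt\delta\big)^2\Big\}.$$

*Proof.* To each value $y$ of $Y=(Y_1,\dots,Y_k)$ we attach a smooth prior and a subfamily.

The prior $\lambda_y$ is the conditional density of $c$ given $Y=y$:

$$\lambda_y(c)\propto\rho(c)\sum_j\pi_jZ_j(c)^{-k}\prod_{i\le k}e^{-u(c,y_i)}f_j(y_i).$$

The factor multiplying $\rho$ is bounded in $c$ and has a bounded logarithmic gradient, so $\lambda_y$ is a smooth prior. Since $\nabla\log Z_j=-F_j^c\varphi_c$, we have $\nabla\log\lambda_Y=\nabla\log\rho-\zeta_k$. As $E[\zeta_k\mid c]=0$, it follows that

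$$EI(\lambda_Y)=I(\rho)+q_k .\tag{3.1}$$

The subfamily is $F_{y,c}=\sum_jp_jF_j$, with probability weights

$$p_j\propto\pi_jZ_j(c)^{-(k+1)}\prod_{i\le k}f_j(y_i).$$

It lies in $\mathcal F$ by convexity, and its score $v_{y,c}$ is bounded. The posterior weights $p_j'$ given $(c,y)$ have the same form, with $k$ in place of $k+1$. Since $e^{-r}\le Z_j\le e^r$, we have $p_j\le wp_j'$. The conditional distribution $G$ of $Y_{k+1}$ given $(c,y)$ is proportional to $e^{-u(c,\cdot)}F_{y,c}$. Hence $F_{y,c}\le wG$.

The posterior weights given $(c,y)$ and $Y_{k+1}=x$ are proportional to $p_jf_j(x)$. Differentiating $\log\sum p_jf_j(x)$ in $c$ therefore gives

$$v_{y,c}(Y_{k+1})=(k+1)M_{k+1}+\text{a function of }(c,y).$$

Thus $(\varphi_c-v_{y,c})(Y_{k+1})$ differs from the martingale increment $\zeta_{k+1}-\zeta_k$ by a function of $(c,y)$. Consequently

$$E\operatorname{Var}_{F_{Y,c}}(\varphi_c-v_{Y,c})\le wE\operatorname{Var}_G(\varphi_c-v_{Y,c})=w(q_{k+1}-q_k).\tag{3.2}$$

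Let $\bar F=\sum\pi_jF_j\in\mathcal F$, and let $h_c$ be $\psi-\varphi_c$ centered under $\bar F$. Since $p_j\le wp_j'$ and $E[p_j'\mid c]=\pi_j$,

$$E\operatorname{Var}_{F_{Y,c}}(\psi-\varphi_c)\le E\,F_{Y,c}|h_c|^2\le wE\,\bar F|h_c|^2\le w\delta .\tag{3.3}$$

In the same way $Ea(F_{Y,c})\le w\pi(a)$, because $a$ is convex and nonnegative.

Insert $\lambda_y$ and $F_{y,c}$ into (2.1) and average over $Y$. The lemma follows from (3.1)–(3.3) and Minkowski's inequality. ∎

Next we compare the tilted experiment with the original one. For $0<\varepsilon\le1/2$ put

$$K=\lfloor(1-\varepsilon)n/w\rfloor,\qquad \omega_n=\sum_{i>n}i^2\exp\{-\varepsilon^2(i-2)/(2w)\}.$$

Note that $\omega_n\le C(w/\varepsilon^2)^3$, and that $\omega_n\to0$ for fixed $w$ and $\varepsilon$.

**Lemma 3.2.** $q_K\le(1+\varepsilon)J_n(\pi,\psi)+(1+1/\varepsilon)n\delta+2\omega_n(\sigma^2+\delta)$.

*Proof.* We may assume $K\ge1$. Fix $c$, and write $\varphi=\varphi_c$ and $S_i=S_i(\varphi)$. Given $F$, generate an infinite sample $X_1,X_2,\dots$ from $F$, and accept $X_i$ with probability $e^{-u(c,X_i)-r}\in[1/w,1]$. The accepted values serve as $Y_1,Y_2,\dots$. Let $\tau$ be the time of the $K$-th acceptance, and let $p$ be the acceptance probability under $F$.

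Given $F$, the observations rejected before $\tau$ are independent of $Y_1,\dots,Y_K$, and their expected number is $K(1-p)/p$. If $p<1$, the mean of $\varphi-F\varphi$ at a rejected observation is $-p(F^c\varphi-F\varphi)/(1-p)$. If $p=1$, then $F^c=F$. In both cases

$$E[S_\tau\mid F,Y_1,\dots,Y_K]=\sum_{i\le K}\big(\varphi(Y_i)-F^c\varphi\big).$$

Hence $\zeta_K=E[S_\tau\mid Y_1,\dots,Y_K]$.

Put $\eta_i=E[S_i\mid X_1,\dots,X_i]$. Given the observations, the acceptance decisions carry no information about $F$. So $\eta_i$ is a martingale in the filtration generated by the observations and decisions, and $\eta_\tau$ is the conditional mean of $S_\tau$ given this filtration at time $\tau$. Jensen's inequality and optional stopping give

$$E|\zeta_K|^2\le E|\eta_\tau|^2\le E|\eta_n|^2+\sum_{i>n}E\big[|S_i|^2;\tau=i\big].$$

In the last sum use $|S_i|^2\le i\sum_{l\le i}|\varphi(X_l)-F\varphi|^2$. On $\{\tau=i\}$, at most $K-1$ of the indices in $\{1,\dots,i-1\}\setminus\{l\}$ are accepted. Given $F$, the latter event is independent of $X_l$. For $i>n$ we have $K-1\le(1-\varepsilon)(i-2)/w$, so by Chernoff's bound its probability is at most $\exp\{-\varepsilon^2(i-2)/(2w)\}$. Therefore, for fixed $c$,

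$$E|\zeta_K|^2\le J_n(\pi,\varphi)+\omega_nE\operatorname{Var}_F\varphi .$$

Moreover,

$$J_n(\pi,\varphi)\le(1+\varepsilon)J_n(\pi,\psi)+(1+1/\varepsilon)nE\operatorname{Var}_F(\psi-\varphi),$$

and $\operatorname{Var}_F\varphi\le2\sigma^2+2\operatorname{Var}_F(\psi-\varphi)$. Integration over $c$ completes the proof. ∎

**Lemma 3.3.** Let $\theta=1-\exp\{-K/((1+\varepsilon)wN)\}$. For every tilt of size $r$ and all $n,N\ge1$,

$$\theta\,(\Lambda_N-I(\rho))\le(1+\varepsilon)\Gamma_n+3n\delta/\varepsilon+2\omega_n(\sigma^2+\delta).\tag{3.4}$$

In particular,

$$\Lambda_n\le I(\rho)+Ce^{10r}(\Gamma_n+\sigma^2+n\delta).\tag{3.5}$$

*Proof.* Put $N'=(1+\varepsilon)wN>1$ and

$$A=\Lambda_N-I(\rho)-wN\{\pi(a)+(1+1/\varepsilon)\delta\}.$$

Lemma 3.1 gives $A\le q_k+N'(q_{k+1}-q_k)$. Equivalently,

$$A-q_{k+1}\le(1-1/N')(A-q_k).$$

Since $q_0=0$, we obtain $q_K\ge\theta A$; for $A<0$ this is trivial. Now use $\theta wN\le n$ and Lemma 3.2, and take the infimum over $\pi$ by Lemma 2.1. This gives (3.4).

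For (3.5) take $N=n$ and $\varepsilon=1/2$. If $n\ge2w$, then $K\ge n/(4w)$ and $\theta\ge1/(12w^2)$, while $\omega_n\le Cw^3$. If $n<2w$, use (2.2). ∎

*Proof of Theorem 3.2.* We may take $\varepsilon$ small. Dilate a tilt of size 1 by $\varepsilon$, so that $w=e^{2\varepsilon}$ and the information becomes $I(\rho)/\varepsilon^2$.

If $n\ge1/\varepsilon$, then $K/((1+\varepsilon)w)\ge(1-C\varepsilon)n$. By concavity of $1-e^{-x}$ we get $\theta\ge(1-C\varepsilon)(1-e^{-n/N})$. Thus (3.4) gives the assertion with $C\varepsilon$ in place of $\varepsilon$.

If $n<1/\varepsilon$, then (2.2) gives $(1-e^{-n/N})\Lambda_N\le\sigma^2/\varepsilon+\Gamma_n$. ∎

For Theorem 3.1 we must find a tilt for which $I(\rho)$ and $n\delta$ can be absorbed in (3.5). Dilation alone does not suffice, because of the factor $e^{10r}$. We shall make part of the error decay like a Gaussian tail in $r$. The next lemma provides the required Gaussian vector.

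**Lemma 3.4.** Let Assumption CD hold, let $\pi$ be finitely supported, and put $J=J_n(\pi,\psi)$. Take $\mu=\sum\pi_jF_j$ as the dominating measure, and center $\psi$ so that $\mu\psi=0$. Then $\sigma^2\le\kappa^3J$. Moreover, there are a finite-dimensional $H_1\subset H$, a bounded function $\tilde\psi:\mathcal X\to H_1$ and a nonnegative operator $Q$ on $H_1$ such that

$$\mu|\psi-\tilde\psi|^2\le J/n,\qquad \operatorname{tr}Q\le4\kappa^3J,\qquad \langle z,\tilde\psi(x)\rangle^2\le\langle Qz,z\rangle\quad(z\in H_1,\ x\in\mathcal X).$$

*Proof.* Let $\eta=E[S_n(\psi)\mid X_1,\dots,X_n]$. For $h\in L^2(\mu;H)$ and each $i$,

$$E\langle\eta,h(X_i)\rangle=E\langle S_n(\psi),h(X_i)\rangle=\mu\langle\psi,h\rangle-E\langle F\psi,Fh\rangle .\tag{3.6}$$

With $h=\psi$ this gives $\sigma_\mu^2/\kappa\le E\sigma_F^2\le\sqrt J\sigma_\mu$. Hence $\sigma_\mu^2\le\kappa^2J$ and $\sigma^2\le\kappa^3J$.

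Put $U=E[\eta\mid F]+F\psi$, and let $H_1$ be the span of its finitely many values. Then $E|U|^2\le2J+2\sigma_\mu^2\le4\kappa^2J$. Choose versions of $f=dF/d\mu$ with $0\le f\le\kappa$ and $Ef(x)=1$ everywhere, and set $\tilde\psi(x)=E[Uf(x)]$. By (3.6),

$$\mu\langle\psi-\tilde\psi,h\rangle=n^{-1}E\langle\eta,S_n(h)\rangle\le(J\mu|h|^2/n)^{1/2}.$$

Taking $h=\psi-\tilde\psi$ gives $\mu|\psi-\tilde\psi|^2\le J/n$. Finally,

$$\langle z,\tilde\psi(x)\rangle^2\le E\langle z,U\rangle^2\,Ef(x)^2\le\kappa E\langle z,U\rangle^2 ,$$

so $Q=\kappa E[U\otimes U]$ has the required properties. ∎

*Proof of Theorem 3.1.* Assume $\Lambda_n>0$. Fix $\pi$ and use the notation of Lemma 3.4; centering $\psi$ changes none of the quantities involved.

Choose a subfamily and a smooth prior $\lambda$, on some $H_0\supset H_1$, for which the expression in (2.1) with $N=n$ is at most $2\Lambda_n$. By continuity in $c$, after discarding one null set we have $1/\kappa\le f_c(x)\le\kappa$ for all $c$ and $x$. Put

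$$h(c,x)=\log f_c(x)-\mu\log f_c .$$

Then $|h|\le b:=2\log\kappa$ and $\mu|\psi-\nabla h|^2=\operatorname{Var}_\mu(\psi-v_c)\le\kappa D(c)$. Hence

$$n\int\mu|\tilde\psi-\nabla h|^2\,\lambda\,dc\le2J+4\kappa\Lambda_n .\tag{3.7}$$

Extend $Q$ by zero to $H_0$ and add a small multiple of the identity. This gives an invertible $Q'$ with $\operatorname{tr}Q'\le4\kappa^3J+\Lambda_n$. Let $c$ have density $\lambda$, let $z\sim N(0,Q'^{-1})$ be independent of $c$, and put $y=c-z$. For every $x$, the Gaussian variable $\langle z,\tilde\psi(x)\rangle$ has variance at most 1.

The conditional density $\rho_y$ of $c$ given $y$ is a smooth prior with logarithmic gradient $\nabla\log\lambda(c)-Q'z$. Therefore

$$EI(\rho_y)=I(\lambda)+\operatorname{tr}Q'\le3\Lambda_n+4\kappa^3J .\tag{3.8}$$

Let $t>0$. Choose a continuously differentiable $\chi$ with $0\le\chi'\le1$ and $|\chi|\le t+b+1$, such that $\chi(s)=s$ for $|s|\le t+b$. Define

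$$u_y(c,x)=h(c,x)+\chi\big(\langle c-y,\tilde\psi(x)\rangle-h(c,x)\big).$$

Then $(u_y,\rho_y)$ is a tilt of size $t+2b+1$, and

$$\tilde\psi-\nabla u_y=(1-\chi')(\tilde\psi-\nabla h).$$

The right side vanishes unless $|\langle z,\tilde\psi(x)\rangle|>t$. That event is independent of $c$ and has probability at most $2e^{-t^2/2}$. By (3.7), the errors $\delta_y$ of these tilts satisfy

$$nE\delta_y\le\kappa nE\,\mu|\psi-\nabla u_y|^2\le\kappa\big\{2J+4e^{-t^2/2}(2J+4\kappa\Lambda_n)\big\}\le10\kappa J+16\kappa^2e^{-t^2/2}\Lambda_n .$$

Dilate each tilt by 4, apply (3.5) and average over $y$. Using (3.8) and $\sigma^2\le\kappa^3J$, we obtain

$$\Lambda_n\le\tfrac14\Lambda_n+\kappa^3J+Ce^{40(t+2b+1)}\big\{\Gamma_n+11\kappa^3J+16\kappa^2e^{-t^2/2}\Lambda_n\big\}.$$

Choose $t=t(\kappa)$ so large that $16C\kappa^2e^{40(t+2b+1)-t^2/2}\le1/4$. Since $\Lambda_n$ is finite, it follows that $\Lambda_n\le C(\kappa)(\Gamma_n+J)$. By Lemma 2.1, $\inf_\pi J\le\Gamma_n$. This proves the left inequality, and the right one is Theorem 2.1. ∎

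*Proof of Theorem 3.3.* We begin with b). We claim that for each $\varepsilon$ there are tilts, of a size independent of $n$, with $I(\rho)\le\varepsilon\Lambda_n$ for large $n$ and $n\delta=o(\Lambda_n)$.

If $B_n=o(\Lambda_n)$, the claim is immediate.

If $\psi$ is bounded and $\dim H<\infty$, let $u$ be a smooth truncation of $\langle c,\psi(x)\rangle$, and let $\rho$ be supported in a small ball. Then $\delta=0$, so $B_n$ is bounded. A dilation makes $I(\rho)\le\varepsilon\Lambda_1$.

Under Assumption CD, use slow variation to choose $n'$ with $n'/n\to\infty$ and $\Lambda_{n'}\sim\Lambda_n$. Take $\mu\in\mathcal F$, and a subfamily and prior which attain $\Lambda_{n'}$ within a factor 2. With $u=\log f_c$ they form a tilt of size $\log\kappa$, with information at most $2\Lambda_{n'}$ and error at most $2\kappa\Lambda_{n'}/n'$. A fixed dilation proves the claim.

Now choose $N\ge1$ with $n/N\to\infty$ and $\Lambda_N\sim\Lambda_n$. In (3.4) we then have $\theta\to1$ and $\omega_n\to0$. Hence $\liminf\Gamma_n/\Lambda_n\ge(1-\varepsilon)/(1+\varepsilon)$, which proves b).

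For a), suppose first that $B_n=o(\Lambda_n)$. Theorem 3.2 with $N=n$ gives the first assertion. If $\Lambda_N/N$ is slowly varying, the choice $N=Mn$ gives $\liminf\Gamma_n/\Lambda_n\ge M(1-e^{-1/M})$, and we let $M\to\infty$.

For bounded finite-dimensional $\psi$, this covers the case $\Lambda_n\to\infty$. In the remaining case $\Lambda_N$ has a finite positive limit, and b) applies. ∎

**Remark 3.1.** Convexity cannot be dropped. Consider Bernoulli distributions with rational $p\in[1/3,2/3]$, with $\psi(x)=x$ and $a=0$. All subfamilies are constant, so $\Lambda_n=2n/9$. Risks are continuous in $p$, so $\Gamma_n$ is the same as for the whole interval, and is bounded.

Nor can the constant in Theorem 3.1 be independent of $\kappa$. Take $p\in[s,1-s]$ and $n=1$. The uniform prior on the two endpoints gives $\Gamma_1\le4s^2$. Along any subfamily the log-odds $l(c)$ satisfy $|l|\le L=\log(1/s)$. Thus $\int l'\lambda\,dc\le L\sqrt{I(\lambda)}$, while $D\ge s(1-l')^2/2$. It follows that $\Lambda_1\ge\min\{1/(4L^2),s/8\}$, and $\Gamma_1/\Lambda_1\to0$ as $s\to0$.

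## 4. Convex Models: Applications

By the results above, the existence of good estimators can be established by bounding the deterministic quantity $\Lambda_n$ from below. We take $a=0$ throughout this section. In the first two examples $\psi(x)=x$ and

$$\mathcal F=\{F:\ 1/2\le dF/d\mu\le2\},\tag{4.1}$$

so Assumption CD holds with $\kappa=4$. These classes are analogues, in terms of densities, of Levit's classes with two-sided tail bounds.

**Example 1.** Let $\mu$ be any spherically symmetric distribution on $R^d$ with finite variance. Put

$$\xi(\nu)=\int_{|x_1|>\nu}x_1^2\,d\mu .$$

**Proposition 4.1.** a) For all $n$, $d$ and $\mu$, with absolute constants,

$$\Gamma_n\asymp\inf_{\nu>0}\{d^2\nu^2+nd\,\xi(\nu)\}.$$

b) Let $\mu$ be uniform on the sphere of radius $\sqrt d$. Then $\Gamma_n\asymp d^3$ for $n\ge n_0(d)$. On the other hand, no estimator of the form $n^{-1}\sum g(X_i)$ improves uniformly on the sample mean by more than $12d^2/n^2$.

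Thus the gain in dimension $d$ is of the order of $d^2$ times the one-dimensional gain at sample size $n/d$. For $n\ge2d$, the standard normal $\mu$ gives $\Gamma_n\asymp d^2\log(n/d)$. The Student distribution with $\alpha>2$ degrees of freedom gives $\Gamma_n\asymp d^2(n/d)^{2/\alpha}$, with constants depending on $\alpha$. For $d=1$ these are rates found in Examples 1 and 2 of Levit (1990).

*Proof.* a) By Theorem 3.1 it suffices to estimate $\Lambda_n$.

For the upper bound, take a continuously differentiable $\chi$ with $0\le\chi'\le1$ and $|\chi|\le1/3$, such that $\chi(s)=s$ for $|s|\le1/4$. The densities

$$f_c\propto\exp\chi\big(\langle c,x\rangle\mathbf 1(|x|\le M)\big)$$

form a subfamily, since $e^{2/3}<2$. The prior with $\sqrt\lambda\propto(1-16\nu^2|c|^2)_+$ has $I(\lambda)=32d(d+4)\nu^2$. On its support, as $M\to\infty$,

$$D(c)\le2\int_{|x_1|>\nu}|x|^2d\mu+o(1)\le2d\,\xi(\nu)+o(1).$$

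The last step holds because, given $|x|$, the variable $x_1^2$ has mean $|x|^2/d$ and is nonnegatively correlated with $\mathbf 1(|x_1|>\nu)$.

For the lower bound, take any subfamily and smooth prior on $R^d$. Since $D$ is bounded, approximating $\sqrt\lambda$ in $W^{1,2}$ allows us to assume that $\lambda$ is infinitely differentiable, positive, and Gaussian outside a compact set. Define $\nu$ by $I(\lambda)=d^2\nu^2$.

Let $c_t$ be the stationary reversible diffusion $dc_t=\nabla\log\lambda(c_t)\,dt+\sqrt2\,dW_t$. By the spectral theorem, every continuously differentiable $h$ with bounded gradient satisfies

$$E(h(c_t)-h(c_0))^2\le2t\int|\nabla h|^2\lambda\,dc .\tag{4.2}$$

Take $t=1/(100d\nu^2)$ and put $z=c_t-c_0$. By the Paley–Zygmund inequality, $|\sqrt2W_t|^2\ge td$ with probability at least $1/12$. The drift part of $z$ has second moment at most $t^2I(\lambda)=td/100$, so its norm exceeds $\sqrt{td}/2$ with probability at most $1/25$. Hence $|z|\ge\sqrt{td}/2=1/(20\nu)$ with probability at least $1/25$.

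Apply (4.2) to

$$h(c)=\langle c,x\rangle-\log f_c(x)+\mu\log f_c ,$$

and integrate over $x$. The last two terms together vary in $c$ by less than 3, and $\mu|\nabla h|^2\le2D(c)$. By spherical symmetry,

$$4t\int D\lambda\,dc\ge E\,\mu\big(|\langle z,x\rangle|-3\big)_+^2\ge\frac1{25}\cdot\frac{\xi(120\nu)}{1600\nu^2}.$$

Therefore

$$I(\lambda)+n\int D\lambda\,dc\ge d^2\nu^2+nd\,\xi(120\nu)/1600 ,$$

which proves a).

b) Here $\xi(\nu)>0$ exactly when $\nu<\sqrt d$. So the infimum in a) tends to $d^3$ as $n\to\infty$.

Write a linear estimator as $T=n^{-1}\sum(X_i-h(X_i))$; we may assume $h\in L^2(\mu)$. Then

$$n\sigma_F^2-n^2R_n(T,F)\le2n\{F\langle x,h\rangle-\langle Fx,Fh\rangle\}-n^2|Fh|^2 .$$

Average this over the densities $1+\frac12\operatorname{sign}\langle e,x\rangle$, where $e$ is a uniformly distributed unit vector. For these, $Fx=me$ with $m=\mu|x_1|/2$. Since $\mu x_1^2=1$ and $\mu x_1^4\le3$, we have $1/12\le m^2\le1/4$. By symmetry,

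$$A:=E\langle Fh,e\rangle=(m/d)\,\mu\langle x,h\rangle .$$

The average is therefore at most $2n(d/m-m)A-n^2A^2\le d^2/m^2\le12d^2$. ∎

**Example 2.** Let $d=1$ in (4.1). Let $\mu$ be symmetric, with $-\log\mu(|x|>\nu)\sim\beta\nu^\alpha$ as $\nu\to\infty$, where $\alpha,\beta>0$. For tails of this type Levit (1990) obtained the order $(\log n)^{2/\alpha}/n^2$ of improvement. For the class (4.1), Theorem 3.3 gives the constant.

**Proposition 4.2.** As $n\to\infty$,

$$\Gamma_n\sim\frac{\pi^2}{(\log2)^2}\Big(\frac{\log n}{\beta}\Big)^{2/\alpha}.$$

*Proof.* Put $L=\log2$ and $\nu_N=(\beta^{-1}\log N)^{1/\alpha}$. By Theorem 3.3 b), it suffices to show that $\Lambda_N\sim\pi^2\nu_N^2/L^2$.

For the upper bound, put $\nu=(1+\varepsilon)\nu_N$ and

$$f_c\propto\exp\{s(c)\,x\,\mathbf 1(|x|\le\nu)\}.$$

Here $s$ is smooth with bounded derivative, $|s|\le(1-\varepsilon)L/\nu$, and $s(c)=c$ for $|c|\le(1-2\varepsilon)L/\nu$. The normalizing constants tend to 1 uniformly in $c$, so this is a subfamily for large $N$. On the latter interval $ND(c)\le2N\xi(\nu)\to0$. The squared cosine prior on that interval has information $\pi^2\nu^2/((1-2\varepsilon)L)^2$.

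For the lower bound, take any subfamily and prior for which the expression in (2.1) is $O(\nu_N^2)$. Let $A=\{x>(1-\varepsilon)\nu_N\}$, and write $\mu(\cdot\mid A)$ for the conditional mean on $A$. Put

$$m=\mu(x\mid A),\qquad l(c)=\tfrac12\{\mu(\log f_c\mid A)-\mu(\log f_c\mid-A)\}.$$

Then $|l|\le L$, and the Cauchy–Schwarz inequality gives $(l'(c)-m)^2\le D(c)/\mu(A)$. Since $N\mu(A)$ exceeds a positive power of $N$, we get $\int(l'-m)^2\lambda\,dc\to0$.

Fix $0<k<\pi/(2L)$ and put $g=2mk\tan(kl)$. Expanding $\int(\lambda'/\lambda+g)^2\lambda\,dc\ge0$ gives

$$I(\lambda)\ge\int(2g'-g^2)\lambda\,dc=4m^2k^2+4mk^2\int\frac{l'-m}{\cos^2(kl)}\,\lambda\,dc=4m^2k^2-o(m).$$

Since $m\ge(1-\varepsilon)\nu_N$, it remains to let $k\to\pi/(2L)$ and $\varepsilon\to0$. ∎

**Example 3.** Consider estimation of a distribution function on $[0,1]$ under integrated squared error. Here $H=L^2(0,1)$ and $\psi(x)=\mathbf 1(x\le\cdot)$.

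**Proposition 4.3.** For every dominated convex class on $[0,1]$, every $\varepsilon>0$ and every $n$,

$$(1-1/e-\varepsilon)\Lambda_n-C(\varepsilon)(1+\log n)^3\le\Gamma_n\le\Lambda_n .$$

*Proof.* In the basis $\sqrt2\sin(\pi j\,\cdot)$, the coordinates of $\psi$ satisfy $|\psi_j|\le1/j$. Let $H_0$ be spanned by the first $n$ basis elements, and put $L=1+\log n$. Under $\rho$, let the $c_j$ be independent $N(0,j/(8L^2))$. Then $I(\rho)\le8L^3$.

For each $x$, the variable $\langle c,\psi(x)\rangle$ has variance at most $1/(8L)$. Its modulus therefore exceeds $1/2$ with probability at most $2e^{-L}\le1/n$.

Take $u=\chi(\langle c,\psi\rangle)$, where $\chi$ is continuously differentiable, $|\chi|\le1$, $0\le\chi'\le1$, and $\chi(s)=s$ for $|s|\le1/2$. Since $|\psi|\le1$,

$$\delta\le1/n+\sum_{j>n}j^{-2}\le2/n .$$

Hence $B_n\le8L^3+3$, and Theorems 2.1 and 3.2 apply. ∎
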